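# PROXIMITY MAPS FOR CONVEX SETS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

The iteration of proximity maps is studied for two convex sets of arbitrary shape, one of which has been displaced by a rigid motion. Let $K$ and $L$ be nonempty closed convex sets in a real Hilbert space $H$ of dimension at least two, let $P_K$ and $P_L$ be their proximity (nearest point) maps, and put $Q=P_KP_L$. Cheney and Goldstein [1] identified the fixed points of $Q$ with the points of $K$ nearest $L$. They proved that $Q^nx$ converges to such a point if one set is compact, or if one is finite dimensional and the distance is attained. Their theorem gives no rate, and the example of [2], cut off by a large ball, shows that "compact" cannot be weakened to "bounded." It is shown here (Theorem 4) that for a dense $G_\delta$ set of motions compactness can be weakened to boundedness, and the hypothesis of attainment dropped. Under the same weaker hypotheses the convergence is geometric for a dense set of motions. In Euclidean space $E^m$, for any two closed convex sets, the distance is attained and the convergence is geometric for almost every motion. If also $K$ lies in the unit ball and $L$ meets that ball, then after a random motion with parameters uniform in $[-\sigma,\sigma]$, $\sigma\le1/m$, the probability that more than $\lambda\ge3$ iterations may be needed to halve the error is $O(m^4\sigma^{-3}\lambda^{-1}\log\lambda)$, uniformly in the sets. The order in $\lambda$ is exact, and neither translations nor rotations alone suffice (Theorem 5).

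Geometric convergence is known when $0$ is interior to $L-K$ [3], for disjoint sets under strong convexity [4], and under an assumed error bound [5]. For basic semialgebraic convex sets there are power rates [6], and for semialgebraic sets almost every translation gives geometric convergence near common points [7]. For arbitrary convex sets, the closest generic results known to me give uniqueness of the nearest pair for almost all rotations of disjoint convex bodies (a consequence of [8, §2.3]), or well-posedness when the shapes may vary [9]. These give no rate. The use of small random perturbations follows [10]; for condition numbers of a cone and a random subspace, see [11].

The first theorem is a quantitative form of the familiar principle that an optimal value function is usually smooth to second order. (For linear perturbations of convex problems, see [12].)

**Theorem 1.** *Let $\{F_y\}$ be a nonempty family of nonnegative $C^1$ functions on a Hilbert space $\Omega$ such that, for some $\beta>0$ and all $y,\omega,\eta$,*

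(i) $|\nabla F_y(\omega)|\le\beta$,

(ii) $F_y(\omega+\eta)\le F_y(\omega)+(\nabla F_y(\omega),\eta)+\beta|\eta|^2$.

*Put $h=\inf_yF_y$, and let $\Theta(\omega)\in[0,\infty]$ be the infimum of the $\theta\ge0$ for which some $p\in\Omega$ satisfies*
$$|\nabla F_y(\omega)-p|^2\le\theta\,\bigl(F_y(\omega)-h(\omega)\bigr)\quad\text{for all }y.\tag{1}$$
*Then $\Theta$ is finite on a dense set. If $\Omega=E^N$, $0<\sigma\le1$, $\gamma=40\beta/\sigma$ and $\mu>0$, the mean of $\min(1,\Theta/\mu)$ over any coordinate cube of side $2\sigma$ is at most*
$$\frac{N\gamma}{\mu}\Bigl(1+\log^+\frac\mu\gamma\Bigr).$$
*In particular, $\Theta$ is then finite almost everywhere.*

**Proof.** By (i), $h$ is $\beta$-Lipschitz. The density theorem for proximal subgradients [13, Theorem 1.3.1] states, for a continuous $h$ on a Hilbert space, that at a dense set of points $\omega$ there are $p$ and $a>0$ with
$$h(\omega+\eta)\ge h(\omega)+(p,\eta)-a|\eta|^2$$
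for small $\eta$. Since $h$ is Lipschitz, this holds for all $\eta$ after $a$ is increased. Together with (ii) it gives
$$0\le F_y(\omega)-h(\omega)+(\nabla F_y(\omega)-p,\eta)+(a+\beta)|\eta|^2 .$$
Minimizing in $\eta$ yields (1) with $\theta=4(a+\beta)$.

Now let $\Omega=E^N$. Any $p$ in (1) has $|p|\le\beta$, so passage to a limit in (1) shows that $\Theta$ is lower semicontinuous, hence measurable. Regard $h$ as a function of its $i$th coordinate $s$ alone. By (ii), $\psi(s)=\beta s^2-h(s)$ is a supremum of convex functions. The positive measure $\psi''$ gives mass at most $2\beta l+2\beta$ to a closed interval of length $l$. Put
$$M_i(s)=\sup_{r>0}\ \psi''([s-r,s+r])/2r .$$
Where $M_i$ is finite, $\psi$ is differentiable and $\psi(s+r)\le\psi(s)+\psi'(s)r+M_ir^2$ for all real $r$. Combining this with (ii),
$$0\le F_y-h+(\partial_iF_y-\partial_ih)\,r+M_ir^2\quad\text{for all }r .$$
Thus $(\partial_iF_y-\partial_ih)^2\le4M_i(F_y-h)$, and $\Theta\le\sum_i4M_i$.

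Let $s$ range over an interval of length $2\sigma$. Radii $r\ge\sigma$ contribute at most $3\beta/\sigma$ to the supremum. Smaller radii involve only the concentric interval of length $4\sigma$, whose mass is at most $10\beta$. By the Hardy–Littlewood inequality, the maximal function of a measure of mass $c$ on the line exceeds $\tau$ on a set of length at most $2c/\tau$. Hence $4M_i>\tau$ on at most the fraction $\min(1,\gamma/\tau)$ of the interval, and therefore of the cube. The mean of $\min(1,4M_i/\mu)$ is thus at most $\mu^{-1}\int_0^\mu\min(1,\gamma/\tau)\,d\tau$. Summing over $i$ gives the estimate, and letting $\mu\to\infty$ gives the last assertion.

For a pair $K,L$ at distance $\delta$, write $\Delta(y)=d(y,L)^2-\delta^2$ and $S=\{y\in K:\Delta(y)=0\}$. Let $\kappa(K,L)$ be the least $k\ge0$ such that
$$d(y,S)^2\le k\,\Delta(y)\quad\text{for all }y\in K,$$
with $\kappa=\infty$ if $S$ is empty or there is no such $k$. This number is unaffected by a change of scale. Convergence is called *geometric* if the error is $O(q^n)$ for some $q<1$, which may depend on the starting point. The next lemma is standard.

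**Lemma 1.** *If $z\in S$ and $x\in H$, then $\|Qx-z\|^2+\Delta(Qx)\le\|x-z\|^2$. If moreover $d(Q^nx,S)^2\le k\Delta(Q^nx)$ for all $n\ge1$, then $Q^nx$ converges to a point $\bar x\in S$, and*
$$\|Q^nx-\bar x\|\le2\Bigl(\frac k{1+k}\Bigr)^{n/2}d(x,S).\tag{2}$$

**Proof.** Let $b=P_Lx$. Since $(x-b,b-P_Lz)\ge0$, we have $(x-b,b-z)\ge-\delta\|x-b\|$, whence $\|x-z\|^2\ge\|b-z\|^2-\delta^2$. Also
$$\|b-z\|^2\ge\|b-Qx\|^2+\|Qx-z\|^2\ge d(Qx,L)^2+\|Qx-z\|^2 .$$
This proves the first assertion. It implies $(1+k)\,d(Q^nx,S)^2\le k\,d(Q^{n-1}x,S)^2$, and also $\|Q^jx-Q^nx\|\le2d(Q^nx,S)$ for $j\ge n$. These two inequalities give (2).

Theorem 1 is now applied to rotations. Suppose that $K$ lies in the unit ball of a closed subspace $V$. Let $\Omega$ consist of the skew-adjoint Hilbert–Schmidt operators on $V$, extended by zero on $V^\perp$, with $|A|^2=\frac12\operatorname{tr}A^*A$. Then $\|A\|\le|A|$, and in finite dimensions the entries $a_{ij}$, $i<j$, are orthonormal coordinates. Put $G=(I-A)^{-1}$, so that $\|G\|\le1$. The Cayley transform
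$$R=R(A)=(I+A)G=2G-I$$
is orthogonal, and $G=G^*R$. With $G'=(I-A-B)^{-1}$,
$$R(A+B)-R(A)=2G'BG=2GBG^*R+2G'BGBG .$$
Fix $t\in H$. For $y\in K$ put $F_y(A)=d(Ry+t,L)^2$ and $v_y=(I-P_L)(Ry+t)$. The gradient of $d(\cdot,L)^2$ is $2(I-P_L)$, so
$$(\nabla F_y(A),B)=4\,(v_y,\,GBG^*Ry).\tag{3}$$
Since $\|v_y\|\le1+d(t,L)$ and $d(Ry+t+w,L)\le\|v_y+w\|$, the hypotheses of Theorem 1 hold with any $\beta\ge8+4d(t,L)$. Denote the resulting function by $\Theta(A,t)$. In $E^m$ it is lower semicontinuous in $(A,t)$ jointly, by the same passage to the limit as before.

**Theorem 2.** *In this setting let $\|A\|\le1$ and $\Theta=\Theta(A,t)<\infty$. Let $Rz+t$ be a point of $RK+t$ nearest $L$, and suppose that the projection of $v_z$ on $V$ has length $\delta'>0$. Then the nearest point is unique, and*
$$\kappa(RK+t,L)\le\frac{\Theta/2+2+\delta'}{\delta'^2}.$$
*When $V=H$, $\delta'$ is the distance between $RK+t$ and $L$.*

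**Proof.** Let $y\in K$, $x=Ry+t$, $x^*=Rz+t$ and $\Delta=\|v_y\|^2-\|v_z\|^2$. Then
$$\Delta=\|v_y-v_z\|^2+2(v_z,x-x^*)+2(v_z,P_Lx^*-P_Lx).$$
All three terms are nonnegative, because $x^*$ and $P_Lx^*$ are mutually nearest. Let $\delta'e_1$ be the projection of $v_z$ on $V$. Write $x-x^*=\alpha_1e_1+\alpha_2e_2$, where $\alpha_2\ge0$ and, if $\alpha_2>0$, $e_2\in V$ is a unit vector orthogonal to $e_1$. We have $0\le2\delta'\alpha_1\le\Delta$ and $\alpha_1\le2$, so $\alpha_1^2\le\Delta/\delta'$.

If $\alpha_2>0$, define
$$Jw=(e_2,w)e_1-(e_1,w)e_2,\qquad B=\tfrac12(I-A)J(I+A).$$
Then $B\in\Omega$, $|B|\le\frac12(1+\|A\|^2)\le1$, and $2GBG^*=J$. By (3),
$$(\nabla F_y-\nabla F_z,B)=2(v_y-v_z,JRy)+2\delta'\alpha_2 .$$
The vector $p$ in (1) must be $\nabla F_z$, so the left side is at most $\sqrt{\Theta\Delta}$. As $\|v_y-v_z\|\le\sqrt\Delta$, we get $2\delta'\alpha_2\le(\sqrt\Theta+2)\sqrt\Delta$. Therefore
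$$\|x-x^*\|^2=\alpha_1^2+\alpha_2^2\le(\Theta/2+2+\delta')\,\Delta/\delta'^2,$$
which proves both assertions.

**Corollary.** *Let $K$ be bounded, finite dimensional and disjoint from $L$, in any Hilbert space. Let $V$ be a finite dimensional subspace containing $K$ and the shortest vector $v$ of $K-L$. Then $\kappa(RK,L)<\infty$ for almost every rotation $R$ of $V$ sufficiently near the identity.*

**Proof.** Rescale so that $K$ lies in the unit ball. On $RK-L$ the functional $(v,\cdot)$ is at least $\|v\|^2-\|v\|\,\|R-I\|$. Thus $\delta'>0$ for $R$ near $I$, and Theorems 1 and 2 apply.

The bound of Theorem 2 deteriorates as the sets approach each other, and says nothing once they meet. The next theorem transfers it along a normal to such positions. (Part (i) and its proof are known; see [3; 14].)

**Theorem 3.** *Let $K$ be bounded, so that $C=L-K$ is closed, and write $\kappa(t)=\kappa(K+t,L)$.*

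(i) *If $C$ contains the ball of radius $r>0$ about $t$, then $\kappa(t)\le(\operatorname{diam}K/r)^2$.*

(ii) *Let $c\in C$, and let $\nu$ be a unit vector with $(\nu,c'-c)\le0$ for all $c'\in C$. Let $t=c+\rho\nu$ with $\rho\ne0$; if $\rho<0$, assume that $C$ contains the ball of radius $|\rho|$ about $t$. If $u>0$ and $K+c+u\nu$ has only one point nearest $L$, then*
$$\kappa(t)\le12\,(1+u/|\rho|)\,\kappa(c+u\nu).$$

**Proof.** (i) Here $S=(K+t)\cap L$. Let $y\in K$ and $b=P_L(y+t)$, and suppose $\eta=\|y+t-b\|>0$. Put $w=(r/\eta)(y+t-b)$. There are $y'\in K$ and $b'\in L$ with $b'-y'=t+w$. For $\theta=\eta/(\eta+r)$ one has
$$(1-\theta)y+\theta y'+t=(1-\theta)b+\theta b'\in S.$$
Hence
$$d(y+t,S)\le\frac{\eta}{\eta+r}\,\|y-y'\|,\tag{4}$$
and (i) follows.

(ii) Assume $k=\kappa(c+u\nu)<\infty$. For $y\in K$ and $b\in L$ put $q=b-y-c$. Then $(\nu,q)\le0$, and for every $s>0$,
$$\|y+c+s\nu-b\|^2-s^2=\|q\|^2+2s|(\nu,q)|.\tag{5}$$
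Thus $K+c+s\nu$ is at distance $s$ from $L$, and its nearest point is $z+c+s\nu$, with one $z\in K$ for all $s>0$. Taking $s=u$,
$$\|y-z\|^2\le k\,\bigl(\|q\|^2+2u|(\nu,q)|\bigr)\qquad(y\in K,\ b\in L).\tag{6}$$
If $\rho>0$, then (5) and (6) give $\kappa(t)\le k\max(1,u/\rho)$.

If $\rho<0$, take $y,b,y',b'$ as in (i) with $r=|\rho|$, and put $a=\eta+r$. The vectors $q$ belonging to $(y,b)$ and $(y',b')$ have lengths at most $a$ and $2a$. By (6),
$$\|y-y'\|^2\le2\|y-z\|^2+2\|y'-z\|^2\le k(10a^2+12ua).$$
Now (4) gives $d(y+t,S)^2\le k(10+12u/r)\eta^2$.

To deal with unbounded sets we need a fact from integral geometry, that cones in general position do not merely touch (compare [15, §6.5]).

**Lemma 2.** *Let $X$ and $Y$ be closed convex cones in $E^m$, $m\ge2$. For almost every orthogonal $R$, either $RX\cap Y=\{0\}$ or $Y-RX=E^m$.*

**Proof.** Let $Z(Y)$ be the set of orthonormal pairs $(w,\nu)$ with $w$ in $Y$ and $\nu$ in the polar cone $Y^\circ$. To each pair attach the square $\{aw+b\nu:1\le a,b\le2\}$. The projections of $aw+b\nu$ on $Y$ and $Y^\circ$ are $aw$ and $b\nu$. Since $x\mapsto(P_Yx,x-P_Yx)$ is nonexpansive, pairs at distance at least $\epsilon$ have squares at distance at least $\epsilon$. Comparing the volumes of the $\epsilon/2$-neighborhoods of these squares shows that $Z(Y)$ has an $\epsilon$-net of $O(\epsilon^{2-m})$ points. The same holds for $Z(X)$.

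If both alternatives fail, take a unit $w\in RX\cap Y$ and a unit $\nu$ polar to $Y-RX$. Then $(w,\nu)\in Z(Y)$ and $(R^{-1}w,-R^{-1}\nu)\in Z(X)$. Orthonormal pairs form a homogeneous manifold of dimension $2m-3$, so the $R$ which carry one given pair to within $2\epsilon$ of another have measure $O(\epsilon^{2m-3})$. The exceptional set therefore has measure $O(\epsilon^{4-2m}\epsilon^{2m-3})=O(\epsilon)$, and is null.

A *motion* is a map $gy=Ry+t$ with $R$ orthogonal. With the metric $\|R-R'\|+\|t-t'\|$ the motions form a complete metric space. In $E^m$, "almost every" refers to Haar measure.

**Theorem 4.** *Let $K$ and $L$ be nonempty closed convex sets in $H$, and put $Q_g=P_{gK}P_L$.*

(a) *Let one of the sets be bounded or finite dimensional. For all $g$ in a dense $G_\delta$ set of motions, every sequence $Q_g^nx$ converges in norm to a point of $gK$ nearest $L$. For all $g$ in a dense set, every such sequence does so geometrically.*

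(b) *Let $H=E^m$. For almost every $g$, the distance between $gK$ and $L$ is attained, and every sequence $Q_g^nx$ converges geometrically to a point of $gK$ nearest $L$.*

(c) *Let $H=E^m$, let $K$ lie in the unit ball, let $L$ meet that ball, and let $0<\sigma\le1/m$. Let $gy=R(A)y+t$, where the entries $a_{ij}$ $(i<j)$ of the skew matrix $A$ and the coordinates of $t$ are independent and uniform in $[-\sigma,\sigma]$. Then for $\lambda\ge3$,*
$$\operatorname{Prob}\{\kappa(gK,L)>\lambda\}\le3\cdot10^5\,\frac{m^4}{\sigma^3}\,\frac{\log\lambda}{\lambda}.\tag{7}$$
*Outside this event, (2) holds for $Q_g$ with $k=\lambda$, for all $x$ and $n$.*

**Proof.** We begin with (c). Since $K$ is compact, limits of nearest points along a convergent sequence of motions are nearest points. Hence $\kappa(gK,L)$ is lower semicontinuous in $g$, and the event is measurable. Put $r=\sigma/(3m)$. We may assume $\lambda\ge4/r^2$, since otherwise the right side of (7) exceeds $1$. Let
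$$\Gamma=[-\sigma,\sigma]^m,\qquad\Gamma'=(1+1/m)\Gamma .$$
Then $\operatorname{vol}\Gamma'<3\operatorname{vol}\Gamma$, and $d(t',L)\le3$ on $\Gamma'$. Also $\|A\|\le|A|\le1$.

Fix $A$, and put $C=L-RK$ and $\kappa(t)=\kappa(RK+t,L)$. If $C=E^m$, then $\kappa(t)=0$ by Theorem 3(i). Otherwise let $\rho(t)$ be the signed distance from $t$ to the boundary of $C$, negative inside. That boundary is a null set, so it suffices to estimate the volume of
$$T=\{t\in\Gamma:\rho(t)\ne0,\ \kappa(t)>\lambda\}.$$
By Theorem 3(i), $\rho>-r$ on $T$.

For each $t\in T$ choose a nearest boundary point $c$ and write $t=c+\rho(t)\nu(t)$. The unit vector $\nu(t)$ is an outer normal to $C$ at $c$. For $\rho(t)<0$ this is because a supporting hyperplane at $c$ is tangent to the inscribed ball about $t$. Since $C$ lies in the corresponding halfspace,
$$\rho(t_2)\ge\rho(t_1)+(\nu(t_1),t_2-t_1)\qquad(t_1,t_2\in T).$$
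Adding the symmetric inequality gives $(\nu(t_1)-\nu(t_2),t_1-t_2)\ge0$. For $s>0$, therefore, the map $t\mapsto t'=t+s\nu(t)$ does not decrease distances, and so does not decrease outer measure.

Let $2r\le s\le3r$. Then $t'\in\Gamma'$, and $u=\rho(t')=\rho(t)+s$ satisfies $\max(r,|\rho(t)|)\le u\le4$. Theorem 2, with $V=H$, and Theorem 3(ii) give
$$\lambda<\kappa(t)\le\frac{24u}{|\rho(t)|}\cdot\frac{\Theta(A,t')+12}{2u^2}\le\frac{12\,(\Theta(A,t')+12)}{r\,|\rho(t')-s|},$$
trivially so if $\Theta=\infty$. Consequently
$$\operatorname{vol}T\le\operatorname{vol}\Bigl\{t'\in\Gamma':|\rho(t')-s|\le\frac{12(\Theta(A,t')+12)}{r\lambda}\Bigr\}.$$
Averaging over $s\in[2r,3r]$, we obtain
$$\operatorname{vol}T\le\int_{\Gamma'}\min\Bigl(1,\frac{\Theta(A,t')+12}{\mu}\Bigr)dt',\qquad\mu=\frac{r^2\lambda}{24}=\frac{\sigma^2\lambda}{216m^2}.$$
Now average over $A$, and apply Theorem 1 for each $t'$ with $\beta=20$, $\gamma=800/\sigma$ and $N\le m^2/2$. The probability in (7) is at most
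$$\frac3\mu\Bigl[12+N\gamma\Bigl(1+\log^+\frac\mu\gamma\Bigr)\Bigr]\le\frac3\mu\cdot\frac{402m^2}{\sigma}\log\lambda .$$
This proves (7), and Lemma 1 gives the last assertion of (c).

For (b), let $K_j=\{y\in K:\|y\|\le j\}$, with $j$ large enough that this is nonempty. We use the following observation, valid in any Hilbert space.

(∗) *If the distance between $gK$ and $L$ is attained and $\kappa(gK_j,L)<\infty$ for all large $j$, then every sequence $Q_g^nx$ converges geometrically to a nearest point.*

Indeed, the sequence is bounded by Lemma 1. For large $j$, then, $gK_j$ contains a nearest point and all $Q_g^nx$ with $n\ge1$, and Lemma 1 applies with $k=\kappa(gK_j,L)$.

Given a motion $g_0$, apply (c), after a change of scale, to $g_0K_j$ and $L$, and let $\lambda\to\infty$. Since $(A,t)$ are smooth local coordinates for motions, $\kappa(gK_j,L)$ is finite for almost all $g$ near $g_0$. Thus for almost every $g$ it is finite for all $j$.

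It remains to prove attainment. Let $X$ and $Y$ be the recession cones of $K$ and $L$. If $RX\cap Y=\{0\}$, then $L-RK$ is closed [16, Corollary 9.1.2]. If $Y-RX=E^m$, then $L-RK=E^m$. In either case the distance is attained for every $t$. Lemma 2 and (∗) now give (b).

For (a), we may suppose that $K$ is the bounded or finite dimensional set. Indeed, moving $K$ by $g$ is congruent to moving $L$ by $g^{-1}$, inversion is a homeomorphism, and $Q_g^{n+1}=P_{gK}(P_LP_{gK})^nP_L$.

First let $K$ be bounded. The distance is then always attained, by weak compactness. Let $U(K)$ be the set of $g$ for which $0$ is interior to $L-gK$. This closed convex set varies continuously with $g$ in Hausdorff distance, so $U(K)$ is open by the separation theorem. On $U(K)$, $\kappa$ is finite by Theorem 3(i). Any other motion can be changed, by an arbitrarily small translation, into a $g_0$ with $d(g_0K,L)>0$. Apply Theorems 1 and 2 to $g_0K$, after a change of scale, with $V=H$ and $t=0$. They supply motions $g$ arbitrarily near $g_0$ for which $\kappa(gK,L)<\infty$ and the nearest point is unique. By Lemma 1, convergence is thus geometric for a dense set of motions.

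Let $O_i$ consist of the $g$ such that, for some $\epsilon>0$, the set
$$\{y\in K:d(gy,L)<d(gK,L)+\epsilon\}$$
has diameter less than $1/i$. The set $O_i$ is open because $K$ is bounded, and it contains the motions just supplied. By Baire's theorem $\bigcap_i(O_i\cup U(K))$ is a dense $G_\delta$. If $g$ belongs to it but not to $U(K)$, every sequence minimizing $d(\cdot,L)$ on $gK$ is Cauchy. The sequence $Q_g^nx$ is minimizing, since $\sum_{n\ge1}\Delta(Q_g^nx)<\infty$ by Lemma 1. This settles the bounded case.

Now let $K$ be finite dimensional, with $K_j,X,Y$ as above. The set $U'=\{g:RX\cap Y=\{0\}\}$ is open, since the unit vectors of $X$ form a compact set. We claim that the open set $U'\cup\bigcup_jU(K_j)$ is dense. Fix $g=(R,t)$.

Suppose that $Y+V=H$ for some finite dimensional subspace $V$, which we enlarge to contain $RX$ and have dimension at least two. Lemma 2, applied in $V$ to $RX$ and $Y\cap V$, gives $R'$ arbitrarily near $R$ with $R'X\cap Y=\{0\}$ or $Y-R'X=H$. In the first case $g'=(R',t)\in U'$. In the second, the increasing closed convex sets $L-g'K_j$ cover $H$. One of them has an interior point $p$ by Baire's theorem, and a later one also contains $-p$. So $g'\in U(K_j)$ for some $j$.

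Suppose instead that there is no such $V$. Then for each finite dimensional $V$ the cone $Y+V$ has no interior point, since adjoining such a point to $V$ would produce $H$. Being an $F_\sigma$, it is of first category. We may therefore perturb the vectors of an orthonormal basis of $\operatorname{span}RX$, successively and arbitrarily little, so that
$$\pm e_i'\notin Y+\operatorname{span}(e_1',\dots,e_{i-1}').$$
The span of the $e_i'$ meets $Y$ only at $0$. Orthonormalizing them gives $R'$ near $R$ with $R'X\cap Y=\{0\}$. The claim follows.

On each $U(K_j)$ convergence is geometric, by Theorem 3(i) and (∗). Let $g_0\in U'$ and fix $y_0\in K$. For $g$ near $g_0$ the sets $\{y\in K:d(gy,L)\le d(gy_0,L)\}$ lie in a single $K_{j-1}$; otherwise a limit $w$ of vectors $y/\|y\|$, with $\|y\|\to\infty$ and $g\to g_0$, would satisfy $w\in X$ and $R_0w\in Y$, where $R_0$ is the linear part of $g_0$. For these $g$ the distance is attained, so $Q_g^nx$ converges by [1] and eventually lies in $gK_j$. By the bounded case, $\kappa(gK_j,L)<\infty$ for a dense set of these $g$. Lemma 1, applied to a tail of the sequence, completes the proof.

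**Theorem 5.** (i) *For each $m\ge2$ and $0<\sigma\le1/m$ there are sets as in Theorem 4(c) with the following property. For large $\lambda$, with probability at least $c\lambda^{-1}\log\lambda$, where $c=c(m,\sigma)>0$, one has $\kappa(gK,L)>\lambda$, and some starting point needs more than $\lambda$ iterations to halve its distance from the fixed point.*

(ii) *In $E^2$, Theorem 4(b) is false for translations alone, and false for rotations about the origin alone.*

**Proof.** (i) Let $K$ be the segment joining the coordinate vectors $\pm e_1$, and let $L=e_2^\perp$. Put $q=(R(A)e_1,e_2)$ and $\eta=(t,e_2)$. At $A=0$ the function $q$ vanishes and its gradient does not. Hence $\operatorname{Prob}\{0<|q|<\epsilon\}\ge c_1\epsilon$ for $0<\epsilon\le1$, with $c_1>0$. By independence, the event
$$\lambda^{-1/2}\le\eta\le\sigma,\qquad0<|q|<1/(2\lambda\eta)$$
has probability at least $c_1(4\sigma\lambda)^{-1}\log(\sigma\sqrt\lambda)$.

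On this event $|q|<\eta/2$, so the point $g(se_1)$, $|s|\le1$, is at distance $\eta+sq\in(0,2\eta)$ from $L$. The only fixed point is one end of the segment. At the other end $\Delta=4\eta|q|$, whence $\kappa\ge1/(\eta|q|)>\lambda$. Moreover $Q_g$ moves each point of the segment by at most $2\eta|q|<1/\lambda$, while the segment has length $2$.

(ii) For rotations, let $K$ be the unit disc and $L$ a tangent line. The angles $\phi_n\in(0,\pi/2)$ between successive iterates on the circle and the point of contact satisfy $\cot^2\phi_{n+1}=\cot^2\phi_n+1$. Convergence is not geometric, and rotation changes nothing.

For translations, let $K$ be the epigraph of a function $f$ on the line whose derivative is continuous and strictly increasing, with $f''=0$ almost everywhere. Let $L=-K$, so that $C=L-K=-2K$. The points outside $C$ are $t=-2p+\delta\nu$, where $p=(s,f(s))$, $\nu$ is the inner unit normal of $K$ at $p$, and $\delta>0$. The correspondence $t\mapsto(s,\delta)$ is a homeomorphism, and it is Lipschitz because $-2p=P_Ct$ and $\delta=d(t,C)$. Lipschitz maps of the plane preserve null sets, so the $t$ with $f''(s)=0$ have positive measure in every nonempty open set outside $C$.

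Fix such a $t$. By strict convexity, $x^*=p+t$ is the only fixed point of $Q=P_{K+t}P_L$. Let $x$ be a boundary point of $K+t$ and put $\epsilon=\|x-x^*\|$. Then $P_Lx$ and $Qx$ are within $\epsilon$ of $-p$ and $x^*$, respectively. The vectors $x-P_Lx$ and $Qx-P_Lx$ are bounded multiples of unit normals at $P_Lx$ and $Qx$, and these normals differ from $\nu$ by $o(\epsilon)$ because $f''(s)=0$. So the component of $x-Qx$ orthogonal to $\nu$ is $o(\epsilon)$. Its component along $\nu$ is also $o(\epsilon)$, since $x$ and $Qx$ lie on a curve with normal $\nu$ at $x^*$. Thus
$$\|Qx-x^*\|/\|x-x^*\|\to1\quad\text{as }\epsilon\to0 .$$
The iterates of a nearby boundary point $x\ne x^*$ therefore never reach $x^*$, and do not converge to it geometrically.

**Linear inequalities.** Let $K$ and $L$ be the solution sets of two separately consistent systems of linear inequalities in $m$ unknowns, finite or infinite in number, with $K$ in the unit ball and $L$ meeting it. Displace the first system by the random motion of Theorem 4(c). Given $0<p<1$ and $0<\epsilon<1$, put $\Lambda=m^4/(\sigma^3p)$. By (2) and (7), with probability at least $1-p$,
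$$O\bigl(\Lambda\log\Lambda\,\log(2/\epsilon)\bigr)$$
iterations bring every starting point $x$ within $\epsilon\,d(x,S)$ of its limit. That limit solves both the displaced system and the second system if they are compatible, and otherwise is a solution of the displaced system nearest $L$. The implied constant is absolute, so the count depends neither on the coefficients nor on the number of inequalities. The powers of $m$ and $\sigma$ are not claimed to be best possible.
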